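# Variable Smoothing of the Trimmed $\ell_1$ Loss Follows an S-Estimator Past Spurious Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask what variable smoothing does to the trimmed $\ell_1$ loss in robust phase retrieval. We show that the surrogate of Yazawa, Kume and Yamada, a difference of two Moreau envelopes, vanishes exactly on a sublevel set of the objective of an S-estimator. Decreasing the smoothing parameter therefore drives down this second objective, which has a better landscape. For $O(d)$ Gaussian measurements, we determine the sharp fraction $p_T$ of adversarial outliers at which the trimmed loss acquires spurious local minimizers arbitrarily close to the signal. We then prove that variable smoothing, started in a fixed neighborhood of the signal, recovers it up to a strictly larger fraction $p_S$. This holds even if the algorithm starts at one of those minimizers. The error is proportional to the smoothing parameter, and a geometric schedule gives a dimension-free linear rate. In linear regression the guarantee holds from every initial point. There, with half of the residuals trimmed, $p_T<0.06$ and $p_S\ge0.14$.

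## I. Introduction

Robust phase retrieval seeks $\pm x^\star\in\mathbb R^d$ from measurements $b_i\approx\langle a_i,x^\star\rangle^2$ $(1\le i\le n)$, some of which are outliers. Yazawa, Kume and Yamada [1] proposed to minimize a DC (difference-of-convex) loss of the residual
$$\mathfrak S(x):=(\langle a_i,x\rangle^2-b_i)_{i=1}^n .$$
One of the two losses in their experiments is the trimmed $\ell_1$ loss [2], [3], which discards the $K$ largest residuals:
$$F:=T\circ\mathfrak S,\qquad T:=f-g,\qquad f(z):=\|z\|_1,\qquad g(z):=\sum_{i=1}^K|z|_{\downarrow i}.$$
Their algorithm takes gradient steps on the surrogate
$$F^{\langle\mu\rangle}:=T^\mu\circ\mathfrak S,\qquad T^\mu:={}^\mu f-{}^\mu g,$$
where ${}^\mu f$ and ${}^\mu g$ are Moreau envelopes and $\mu$ decreases to zero.

Their analysis guarantees DC composite criticality, a property shared by every local minimizer of $F$. Since trimming can discard inliers as well as outliers, this leaves the following question open.

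**Question I.1.** Can $F$ have spurious local minimizers next to the signal? If so, is variable smoothing caught by them?

We give a three-part answer.

1. The surrogate $T^\mu$ vanishes exactly where the *M-scale* of the residual is at most $\mu$ (Theorem III.1). Minimizers of an M-scale are the S-estimators of Rousseeuw and Yohai [4].
2. Spurious local minimizers of $F$ appear next to the signal at a sharp outlier fraction $p_T$ (Theorem III.4).
3. The algorithm follows the sublevel sets of the M-scale and recovers the signal up to a fraction $p_S>p_T$ (Theorem III.5 and Corollary III.6).

Section IV gives global versions of these results for linear regression, together with numerical bounds on the thresholds.

**Related works.** The convergence theory of variable smoothing [1], [5], including recent whole-sequence results [6], [7], concerns critical points and does not separate the signal from spurious minimizers. Differences of Moreau envelopes are studied in [8], and a one-dimensional example with a flat region appears in [9, Exm. 20]. Our formula for $T^\mu$ is a smoothed form of the dual expression for $g$ in [10]. We are not aware of an earlier link with S-estimators, which are usually computed from many random starts [11].

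Avoiding local minima by deforming the loss is the idea of graduated non-convexity [12], and a homotopy for the trimmed penalty is designed in [13]. The closest algorithmic analysis is [14], where the smoothing parameter of reweighted least squares is set from the trimmed residual. Its global theorem concerns the convex $\ell_1$ loss. For nonconvex losses, its basin shrinks with the smallest outlier, whereas ours does not depend on the adversary's values. Guarantees for trimming methods allow an adversarial fraction of $1/65$ in Gaussian regression [15] and a small constant fraction in phase retrieval [16].

Balancing the mass of small residuals against that of large ones is the method behind the sharp $\ell_1$ thresholds, which are about $0.239$ in regression [17] and $0.1185$ in phase retrieval [18]. Those results concern global minimizers. We adapt the method to critical points and to the path of an algorithm.

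**Notation.** $|z|_{\downarrow i}$ is the $i$-th largest absolute entry of $z$, and $A$ is the matrix with rows $a_i^T$. We write $t_+:=\max\{t,0\}$, $\Pi(t):=\min\{t_+,1\}$ and $\operatorname{dist}(x):=\min\{\|x-x^\star\|,\|x+x^\star\|\}$. For a set, $|\cdot|$ denotes cardinality or Lebesgue measure. Throughout, $1\le K<n$ and $T^0:=T$.

## II. Preliminary

The Moreau envelope of a finite convex function $\psi$ with conjugate $\psi^*$ satisfies
$${}^\mu\psi(z)=\max_u\Big\{\langle u,z\rangle-\psi^*(u)-\frac\mu2\|u\|^2\Big\},\tag{1}$$
and its gradient is the unique maximizer. By the chain rule [19, Thm. 10.6], $x$ is a *DC composite critical point* in the sense of [1] if and only if $\mathrm D\mathfrak S(x)^Tu=0$ for some $u\in\partial f(\mathfrak S(x))-\partial g(\mathfrak S(x))$.

**Algorithm 1** (Variable smoothing [1]). Fix $\rho,c\in(0,1)$, a point $x_1$ and a positive non-increasing sequence $(\mu_k)$. With $F_k:=F^{\langle\mu_k\rangle}$, set $x_{k+1}:=x_k-\gamma_k\nabla F_k(x_k)$. Here $\gamma_k$ is the first $\gamma$ among $\gamma_{\mathrm{init},k},\rho\gamma_{\mathrm{init},k},\rho^2\gamma_{\mathrm{init},k},\dots$ such that
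$$F_k(x_k-\gamma\nabla F_k(x_k))\le F_k(x_k)-c\gamma\|\nabla F_k(x_k)\|^2.\tag{2}$$

**Definition II.1** (M-scale, cf. [4]). For $z\in\mathbb R^n$, let
$$\mathsf s(z):=\inf\Big\{s>0\ \Big|\ \sum_{i=1}^n\min\{|z_i|/s,1\}\le K\Big\}.$$

Our model contains both independent outliers, similar to those in the experiments of [1], and adversarial ones.

**Assumption II.2** (Measurement model). Fix $0\le p<\kappa<1-p$, a number $q\in[0,1)$, and a law $P_\xi$ on $\mathbb R$ with no atom at $0$. Let $\|x^\star\|=1$, and let the $a_i\sim\mathcal N(0,I_d)$ be independent.

(a) A fixed set $\mathcal G$ of at most $qn$ indices carries i.i.d. values $b_i=\xi_i\sim P_\xi$, independent of $A$. Its complement $\mathcal R$ has size $m$.

(b) An adversary who sees all the data chooses $\mathcal O\subset\mathcal R$ with $|\mathcal O|\le pm$ and sets $b_i$ arbitrarily on $\mathcal O$.

(c) On $\mathcal I:=\mathcal R\setminus\mathcal O$ we have $b_i=\langle a_i,x^\star\rangle^2+\zeta_i$ with arbitrary noise $\zeta_i$. We put $\nu:=m^{-1}\sum_{\mathcal I}|\zeta_i|$.

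(d) The trimming level is $K=|\mathcal G|+\lfloor\kappa m\rfloor$.

A *constant* depends only on $p,\kappa,q,P_\xi,\rho,c$. A statement holds *with high probability* (w.h.p.) if, for some constant $C$, it has probability at least $1-Ce^{-m/C}$ whenever $m\ge Cd$.

## III. Variable Smoothing for the Trimmed $\ell_1$ Loss

### A. Structure of the Surrogate Function

For $z\in\mathbb R^n$ and $\mu>0$, define
$$N(\beta):=\sum_{i=1}^n\Pi\Big(\frac{|z_i|-\beta}{\mu}\Big),\qquad\beta^*:=\min\{\beta\ge0\mid N(\beta)\le K\}.$$
The function $N$ is non-increasing and $(n/\mu)$-Lipschitz. Let $P^\mu_\beta$ be the surrogate that [1] assigns to the capped $\ell_1$ loss $\|z\|_1-\sum_i(|z_i|-\beta)_+$.

**Theorem III.1** (The surrogate and the M-scale).

(a) $\displaystyle T^\mu(z)=\max_{\beta\ge0}\{P_\beta^\mu(z)-K\beta\}=\int_0^\infty(N(\beta)-K)_+\,d\beta$.

(b) $T^\mu(z)\ge0$, with equality if and only if $\mathsf s(z)\le\mu$.

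(c) $[\nabla T^\mu(z)]_i=\mu^{-1}\operatorname{sign}(z_i)\min\{|z_i|,\ \beta^*,\ \mu,\ (\beta^*+\mu-|z_i|)_+\}$.

(d) For $0\le\mu'\le\mu$, we have $T^{\mu'}\le T^\mu+n(\mu-\mu')/2$.

*Proof.* See Appendix A. ∎

The minimum in (c) is symmetric in $\beta^*$ and $\mu$. The smaller of the two rounds off the kinks, and the larger is the level beyond which residuals are ignored. Near the zero set of $T^\mu$ we have $\beta^*\ll\mu$, so *the smoothing parameter acts as the rejection level*. Inliers just below $\mu$ use up part of the budget $K$ but keep their full weight in the gradient. Thus fewer inliers are rejected than under trimming.

### B. Spurious Local Minimizers

Let $W_\theta:=|G_1G_2|$, where $G_1,G_2$ are jointly Gaussian standard variables with correlation $\theta\in[0,1]$. Let $Q_\theta:(0,1)\to(0,\infty)$ be its quantile function.

**Definition III.2** (Thresholds). Set
$$\Delta_T(p,\kappa):=\min_\theta\Big\{\int_0^{1-p-\kappa}Q_\theta-\int_{1-p}^1Q_\theta\Big\},$$
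$$\Delta_S(p,\kappa):=\inf_{\theta,s,B}\Big\{\int_{B^c\cap\{Q_\theta\le s\}}Q_\theta-\int_BQ_\theta\Big\}.$$
The infimum runs over *feasible* triples, meaning $\theta\in[0,1]$, $s>0$ and measurable $B\subset(0,1)$ with
$$|B|\le p,\qquad\int_{B^c}\min\{Q_\theta/s,1\}\le\kappa .$$
Let $p_T(\kappa)$ be the zero in $(0,1-\kappa)$ of the continuous, strictly decreasing function $\Delta_T(\cdot,\kappa)$. Let $p_S(\kappa):=\sup\{p<1-\kappa\mid\Delta_S(p,\kappa)>0\}$.

Each margin compares the pull of the retained inliers with the largest possible pull of the adversary. As $\Delta_S$ is non-increasing in $p$, it is positive for all $p<p_S(\kappa)$.

**Proposition III.3** (Strict gap). For every $\kappa\in(0,1)$, we have $p_T(\kappa)<p_S(\kappa)\le p_T(0)<0.2$.

*Proof.* See Appendix E. ∎

**Theorem III.4** (Sharp threshold for the trimmed loss). Consider Assumption II.2 with $\nu=0$.

(a) If $p<p_T(\kappa)$, there is a constant $r_0>0$ with the following property. W.h.p., for every choice of the adversary, no DC composite critical point satisfies $0<\operatorname{dist}(x)\le r_0$.

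(b) If $p>p_T(\kappa)$ and $d\ge2$, then w.h.p. the following holds for every $r>0$. For some choice of the adversary, $F$ has a strict local minimizer $\bar x$ with $0<\operatorname{dist}(\bar x)\le r$ and $F(\bar x)>0=F(x^\star)$.

*Proof.* See Appendix C. ∎

Above $p_T$, therefore, criticality does not imply recovery in any fixed neighborhood of the signal, however small.

### C. Recovery Guarantee

**Theorem III.5** (Recovery theorem). Consider Assumption II.2 with $p<p_S(\kappa)$. There are constants $\bar\mu,\vartheta\in(0,1)$ and $C$ such that w.h.p. the following holds for every adversary, every noise and every $\delta\in(0,1]$. Suppose that Algorithm 1 is run with
$$\mathsf s(\mathfrak S(x_1))\le\mu_1\le\bar\mu,\qquad(1-\vartheta\delta)\mu_k\le\mu_{k+1}\le\mu_k,\qquad\gamma_{\mathrm{init},k}\ge\delta\mu_k/n.\tag{3}$$

(a) For all $k$, we have $\operatorname{dist}(x_k)\le C(\mu_k+\nu)$.

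(b) If $\nu=0$, then $\operatorname{dist}(x_k)\ge\mu_k/C$ whenever $x_{k+1}\ne x_k$.

Moreover, $\mathsf s(\mathfrak S(x_1))\le\bar\mu$ whenever $\operatorname{dist}(x_1)+\nu\le1/C$.

*Proof.* See Appendix D. ∎

Applying this theorem to the point $\bar x$ of Theorem III.4(b) answers Question I.1.

**Corollary III.6** (Escape from spurious minimizers). Let $d\ge2$, $\nu=0$ and $p_T(\kappa)<p<\min\{p_S(\kappa),\kappa\}$. This interval is nonempty for every $\kappa\in[0.2,1)$. W.h.p. the adversary can create a spurious strict local minimizer $\bar x$ of $F$ arbitrarily close to the signal. Yet Algorithm 1 with $x_1=\bar x$ and $\mu_1=\mathsf s(\mathfrak S(\bar x))$ achieves $\operatorname{dist}(x_k)\to0$ whenever (3) holds and $\mu_k\to0$.

**Remark III.7** (Consequences).

(a) *Schedules.* The stepsize condition in (3) is [1, Assumption III.5] up to the value of $\delta$. For $\nu=0$ and $\mu_k=(k+k_0)^{-1/3}$ satisfying (3), the error has exact order $\mu_k$ at every iteration that moves. In contrast, $\gamma_{\mathrm{init},k}=1$ and $\mu_{k+1}=(1-\vartheta)\mu_k$ give a linear rate independent of $n$ and $d$. This schedule is excluded in [1] by the requirement $\sum_k\mu_k=\infty$.

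(b) *Stopping.* The iterate does not move while $\mathsf s(\mathfrak S(x_k))\le\mu_k$. A test on the relative change of the cost, as used in [1], can therefore stop at a point that is not critical.

(c) *Comparison with $\ell_1$.* The number $p_T(0)$ is the $\ell_1$ threshold of [18], so we claim no gain over $\ell_1$ when all outliers are adversarial. However, Theorem III.5 allows any $q<1$. If $|\mathcal G|=2m$ and $\xi_i=10$, then w.h.p. the $\ell_1$ cost decreases from $x^\star$ in the direction $x^\star$. In the range of Corollary III.6, the $\ell_1$ model then misses the signal and $F$ can trap a local search, while Algorithm 1 succeeds.

## IV. Linear Regression and Numerical Bounds

The framework of [1] also covers $\mathfrak S(x)=Ax-b$. By the *regression model* we mean Assumption II.2 with $\mathcal G=\emptyset$, arbitrary $x^\star$, inliers $b_i=\langle a_i,x^\star\rangle+\zeta_i$ and $\operatorname{dist}(x):=\|x-x^\star\|$. Its thresholds $p_T^{\rm lin}$ and $p_S^{\rm lin}$ are obtained by replacing every $W_\theta$ in Definition III.2 by $|G_1|$.

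**Theorem IV.1** (Global recovery). In the regression model, the following hold.

(a) Theorems III.4 and III.5 hold with $p_T^{\rm lin}$, $p_S^{\rm lin}$ and $r_0=\bar\mu=\infty$. In particular, every initial point is allowed.

(b) Let $\nu=0$. If $p<p_S^{\rm lin}(\kappa)$, then w.h.p. $x^\star$ is the only local minimizer of $\mathsf s\circ\mathfrak S$, for every adversary. If $p>p_S^{\rm lin}(\kappa)$, then w.h.p. some adversary creates another one.

*Proof.* See Appendix F. ∎

**Proposition IV.2** (Numerical bounds). We have
$$p_T(0.4)<0.016,\quad p_S(0.4)\ge0.02,\qquad p_T^{\rm lin}(0.5)<0.06,\quad p_S^{\rm lin}(0.5)\ge0.14.$$

*Proof.* See Appendix E. ∎

The trimming fraction $0.4$ is among those tested in [1]. The bound on $p_S(0.4)$ is not optimized.

## V. Conclusion

We showed that smoothing the two convex parts of the trimmed $\ell_1$ loss separately produces a method that descends the sublevel sets of an M-scale. As a result, it recovers the signal beyond the sharp threshold at which the trimmed loss develops spurious local minimizers. Our phase retrieval guarantee requires an initial point within a constant distance of the signal. The threshold $p_S^{\rm lin}$ is sharp for the landscape of the M-scale, but we have not proved that the algorithm itself fails above $p_S$ or $p_S^{\rm lin}$.

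## References

[1] K. Yazawa, K. Kume, and I. Yamada, "A DC composite optimization via variable smoothing for robust phase retrieval with nonconvex loss functions," arXiv:2604.07686, 2026.

[2] O. Hössjer, "Rank-based estimates in the linear model with high breakdown point," *J. Amer. Statist. Assoc.*, 1994.

[3] J. Gotoh, A. Takeda, and K. Tono, "DC formulations and algorithms for sparse optimization problems," *Math. Program.*, 2018.

[4] P. Rousseeuw and V. Yohai, "Robust regression by means of S-estimators," in *Robust and Nonlinear Time Series Analysis*, Springer, 1984.

[5] A. Böhm and S. J. Wright, "Variable smoothing for weakly convex composite functions," *J. Optim. Theory Appl.*, 2021.

[6] J. Xu, G. Li, and T. K. Pong, "Kurdyka–Łojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods," arXiv:2610.26263, 2026.

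[7] M. Tao, "Whole-sequence convergence of variable-smoothing full-splitting methods via a lifted Kurdyka–Łojasiewicz framework," arXiv:2609.28306, 2026.

[8] K. Sun and X. A. Sun, "Algorithms for difference-of-convex programs based on difference-of-Moreau-envelopes smoothing," *INFORMS J. Optim.*, 2023.

[9] A. Kabgani, M. Zamani, and M. Ahookhosh, "Difference-of-convex optimization via inexact smoothing descent methods: Difference of high-order Moreau envelopes," arXiv:2606.30991, 2026.

[10] W. Ogryczak and A. Tamir, "Minimizing the sum of the $k$ largest functions in linear time," *Inform. Process. Lett.*, 2003.

[11] M. Salibian-Barrera and V. Yohai, "A fast algorithm for S-regression estimates," *J. Comput. Graph. Statist.*, 2006.

[12] A. Blake and A. Zisserman, *Visual Reconstruction*. MIT Press, 1987.

[13] T. Amir, R. Basri, and B. Nadler, "The trimmed lasso: Sparse recovery guarantees and practical optimization by the generalized soft-min penalty," arXiv:2005.09021, 2020.

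[14] L. Peng, C. Kümmerle, and R. Vidal, "Global linear and local superlinear convergence of IRLS for non-smooth robust regression," *NeurIPS*, 2022.

[15] K. Bhatia, P. Jain, and P. Kar, "Robust regression via hard thresholding," *NeurIPS*, 2015.

[16] H. Zhang, Y. Chi, and Y. Liang, "Median-truncated nonconvex approach for phase retrieval with outliers," *IEEE Trans. Inf. Theory*, 2018.

[17] C. Dwork, F. McSherry, and K. Talwar, "The price of privacy and the limits of LP decoding," *STOC*, 2007.

[18] G. Huang, S. Li, and H. Xu, "Adversarial phase retrieval via nonlinear least absolute deviation," arXiv:2312.06190, 2023.

[19] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Springer, 1998.

[20] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[21] I. Ekeland, "On the variational principle," *J. Math. Anal. Appl.*, 1974.

## Appendix A. Proof of Theorem III.1

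The functions $f$ and $g$ are the support functions of $\{\|u\|_\infty\le1\}$ and $\{\|u\|_\infty\le1,\ \|u\|_1\le K\}$. Put $H(t):=\max_{0\le u\le1}(ut-\mu u^2/2)$, so that $H'(t)=\Pi(t/\mu)$. By (1) and Lagrange duality,
$${}^\mu f(z)=\sum_iH(|z_i|),\qquad{}^\mu g(z)=\min_{\beta\ge0}\Big\{K\beta+\sum_iH(|z_i|-\beta)\Big\}.$$
Also by (1), the envelope of $(|\cdot|-\beta)_+$ is $H(|\cdot|-\beta)$. This gives the first equality in (a). The function $\beta\mapsto P^\mu_\beta(z)-K\beta$ vanishes at $0$ and has the non-increasing derivative $N(\beta)-K$, which gives the second.

The integral in (a) vanishes if and only if $N(0)\le K$, that is, $\mathsf s(z)\le\mu$. This proves (b).

The maximizers in (1) for $f$ and $g$ have entries $\operatorname{sign}(z_i)\Pi(|z_i|/\mu)$ and $\operatorname{sign}(z_i)\Pi((|z_i|-\beta^*)/\mu)$. Their difference is $\mu^{-1}\operatorname{sign}(z_i)$ times the length of $[|z_i|-\beta^*,|z_i|]\cap[0,\mu]$. This proves (c).

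Finally, (1) gives ${}^{\mu'}f\le{}^\mu f+n(\mu-\mu')/2$ and ${}^{\mu'}g\ge{}^\mu g$, which proves (d). ∎

## Appendix B. Probabilistic Estimates

In polar coordinates, $W_\theta=E\,|\theta+\cos U|$, where $E$ is standard exponential and $U$ is an independent uniform angle. Hence $\theta\mapsto Q_\theta$ is continuous in $L^1$, and $\log W_\theta$ has density at most $1$. Moreover, $\mathbb EW_\theta\le1$, $\mathbb EW_\theta^2\le3$ and $\mathbb P(W_\theta\le w)\le2\mathbb P(|G_1|\le\sqrt w)\le2\sqrt w$. The last bound gives $Q_\theta(u)\ge u^2/4$. Consequently, for measurable $D\subset(0,1)$ and $0<w<w'$,
$$\frac{|D|^3}{12}\le\int_DQ_\theta\le\sqrt{3|D|},\qquad|\{w\le Q_\theta\le w'\}|\le\log\frac{w'}w.\tag{4}$$
All of these bounds also hold with $|G_1|$ in place of $W_\theta$.

**Lemma B.1.** For each $\epsilon>0$ there is $\mu_\epsilon\in(0,1)$ such that the following hold w.h.p., with constants that may also depend on $\epsilon$.

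- **(E0)** $\|Av\|^2\le2n\|v\|^2$ for all $v$.
- **(E1)** For all unit $u,v$, the empirical quantile function of $|\langle a_i,u\rangle\langle a_i,v\rangle|$ is within $\epsilon$ of $Q_{|\langle u,v\rangle|}$ in $L^1$. This holds both over $i\in\mathcal R$ and over all $i$.
- **(E2)** For every $x$, at most $\epsilon m$ indices $i\in\mathcal G$ satisfy $|[\mathfrak S(x)]_i|\le\mu_\epsilon$.

*Proof.* We use standard concentration inequalities [20]. (E0) is the usual bound on the norm of a Gaussian matrix.

The distance in (E1) is the 1-Wasserstein distance. It equals the largest difference of expectations over 1-Lipschitz functions $\phi$ with $\phi(0)=0$. Fix $u,v$. Replacing $\phi(w)$ by $\phi(\min\{w,L\})$ costs at most $(w-L)_+$. This variable is subexponential with mean at most $3/L$, so Bernstein's inequality controls its average.

On $[0,L]$ the test functions have a finite uniform net, to which Hoeffding's inequality applies. Thus the distance is at most $\epsilon/2$, except with probability $Ce^{-m/C}$. On (E0), both laws are Lipschitz in $(u,v)$ by the Cauchy–Schwarz inequality. A union bound over a net of $(C/\epsilon)^{2d}$ pairs proves (E1).

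For (E2), the bound (4) with $\theta=1$ gives, for every $x$ and $\mu<1$,
$$\mathbb P(|\langle a,x\rangle^2-\xi|\le\mu)\le\mathbb P(|\xi|\le\sqrt\mu)+\log\frac{1+\sqrt\mu}{1-\sqrt\mu}.$$
Choose $\mu=\mu_\epsilon$ so that the right side is at most $\epsilon(1-q)/2$. The events on the left are Boolean combinations of one fixed set and four halfspaces in the variables $(a,\sqrt{(\xi+\mu)_+},\sqrt{(\xi-\mu)_+})$. They therefore form a class of VC dimension $O(d)$. If $|\mathcal G|>\epsilon m$, the VC inequality gives (E2). Otherwise (E2) is trivial. ∎

From now on we work on this event, with $\epsilon$ small and $m$ large. Given $x$, choose the sign of $x^\star$ so that $h:=x-x^\star$ has norm $\operatorname{dist}(x)$. Put
$$z:=\mathfrak S(x),\qquad r_i:=\langle a_i,x-x^\star\rangle\langle a_i,x+x^\star\rangle,\qquad\sigma:=\|x-x^\star\|\,\|x+x^\star\|.$$
Then $\|h\|\le\sigma\le\|h\|(2+\|h\|)$, and $z_i=r_i-\zeta_i$ on $\mathcal I$. Property (E1) applies to the numbers $|r_i|/\sigma$, and we write $Q$ for the corresponding $Q_\theta$. Together with (4), it gives
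$$\sum_{i\in\mathcal J}|r_i|\le(\epsilon+\sqrt{3\epsilon})\,\sigma n\qquad\text{whenever }|\mathcal J|\le\epsilon m.\tag{5}$$
Since $2\langle a_i,x\rangle\langle a_i,h\rangle=r_i+\langle a_i,h\rangle^2$, property (E0) gives
$$\langle\mathrm D\mathfrak S(x)^Tu,h\rangle\ge\sum_iu_ir_i-2n\sigma^2\|u\|_\infty\qquad(u\in\mathbb R^n).\tag{6}$$

**Lemma B.2.** Let $\chi:=(1-p-\kappa)/3$. There is a constant $C_1$, independent of $\epsilon$, such that for all $x$:

(a) if $F(x)\le tm$ with $0\le t\le\chi\mu_\epsilon$, then $\sigma\le C_1(t+\nu)$;

(b) $\mathsf s(z)\le C_1(\sigma+\nu)$.

*Proof.* (a) At most $K+\chi m$ of the numbers $|z_i|$ exceed $t/\chi$. By (E2), at least $|\mathcal G|-\epsilon m$ of these have $i\in\mathcal G$. Hence at least $(1-p-\kappa-\chi-\epsilon)m\ge\chi m$ indices in $\mathcal I$ satisfy $|z_i|\le t/\chi$. Sum $|r_i|\le|z_i|+|\zeta_i|$ over them. By (E1) and (4), we get $\sigma(\chi^3/12-\epsilon)\le t/\chi+\nu$.

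(b) For $s>0$, we have $\sum_i\min\{|z_i|/s,1\}\le|\mathcal G|+pm+(2\sigma+\nu)m/s$. It remains to note that $K-|\mathcal G|-pm\ge(\kappa-p)m/2$. ∎

## Appendix C. Proof of Theorem III.4

**(a)** Let $0<\sigma\le\epsilon\mu_\epsilon$. By Lemma B.2(a), $T(z)>0$. The definition of $\mathsf s$ and Lemma B.2(b) then give
$$0<|z|_{\downarrow K}\le\mathsf s(z)\le C_1\sigma\le\mu_\epsilon.$$
Every element of $\partial g(z)$ has entries $\lambda_i\operatorname{sign}(z_i)$ with $\lambda_i\in[0,1]$ and $\sum_i\lambda_i=K$. Here $\lambda_i=1$ if $|z_i|>|z|_{\downarrow K}$, and $\lambda_i=0$ if $|z_i|<|z|_{\downarrow K}$. Thus every $u\in\partial f(z)-\partial g(z)$ satisfies
$$|u_i|\le1-\lambda_i,\qquad u_iz_i=(1-\lambda_i)|z_i|.$$

By (E2), $\lambda_i=1$ for all but $\epsilon m$ indices of $\mathcal G$. Hence $\sum_{\mathcal I}(1-\lambda_i)\ge(1-p-\kappa-\epsilon)m$, and (E1) yields
$$\sum_{\mathcal I}u_ir_i\ge\sigma m\Big(\int_0^{1-p-\kappa-\epsilon}Q-\epsilon\Big),\qquad\sum_{\mathcal O}|r_i|\le\sigma m\Big(\int_{1-p}^1Q+\epsilon\Big).$$
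With (4)–(6), we obtain
$$\langle\mathrm D\mathfrak S(x)^Tu,h\rangle\ge\sigma m\big(\Delta_T(p,\kappa)-O(\sqrt\epsilon)\big)>0.$$
So $x$ is not critical, and we may take $r_0:=\epsilon\mu_\epsilon/3$.

**(b)** Let $\theta$ attain $\Delta_T(p,\kappa)<0$, and take a unit vector $v$ with $\langle v,x^\star\rangle=\theta$. Let $\mathcal O$ consist of the $\lfloor pm\rfloor$ indices of $\mathcal R$ with the largest $|\langle a_i,v\rangle\langle a_i,x^\star\rangle|$. Let $\Phi(x)$ be the sum of the $|r_i|$ over $\mathcal I$, with the $\lfloor\kappa m\rfloor$ largest omitted. Set
$$\mathcal D(x,y):=\sum_{i\in\mathcal O}|\langle a_i,x\rangle^2-\langle a_i,y\rangle^2|.$$

Put $y_t:=x^\star+tv$. As $t\searrow0$, the quantities $\Phi(y_t)/(2tm)$ and $\mathcal D(y_t,x^\star)/(2tm)$ converge. By (E1), their limits are within $O(\epsilon+m^{-1/2})$ of $\int_0^{1-p-\kappa}Q_\theta$ and $\int_{1-p}^1Q_\theta$, respectively. Hence there is $\lambda\in(0,1)$ with $\Phi(y_t)<\lambda\mathcal D(y_t,x^\star)$ for all small $t$.

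We now use the device behind Ekeland's principle [21]. By (E1) and (4), $\Phi(x)\ge(\chi^3/12-\epsilon)m\sigma$. Therefore $\Phi+\lambda\mathcal D(\cdot,y_t)$ has a global minimizer $\bar x$. Comparison with the value at $y_t$ shows that $\bar x\ne\pm x^\star$ and $0<\Phi(\bar x)\le\Phi(y_t)$. In particular, $\operatorname{dist}(\bar x)\to0$ as $t\to0$. Minimality and the triangle inequality for $\mathcal D$ give
$$\Phi(x)\ge\Phi(\bar x)-\lambda\mathcal D(x,\bar x)\qquad(x\in\mathbb R^d).$$

Let the adversary set $b_i:=\langle a_i,\bar x\rangle^2$ on $\mathcal O$. Almost surely, the residuals on $\mathcal G$ are nonzero at $x^\star$. For small $t$, they are therefore the largest residuals near $\bar x$. The next $\lfloor\kappa m\rfloor$ largest lie in $\mathcal I$, because $\Phi(\bar x)>0$ and the residuals on $\mathcal O$ vanish at $\bar x$. Thus, near $\bar x$,
$$F(x)=\Phi(x)+\mathcal D(x,\bar x)\ge F(\bar x)+(1-\lambda)\mathcal D(x,\bar x).$$
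Finally, $\mathcal D(x,\bar x)=0$ means that each $a_i$ with $i\in\mathcal O$ is orthogonal to $x-\bar x$ or to $x+\bar x$. Since $|\mathcal O|\ge2d-1$ and the $a_i$ are almost surely in general position, this forces $x=\pm\bar x$. So the local minimizer $\bar x$ is strict. ∎

## Appendix D. Proof of Theorem III.5

We show that the gradient is large on a thin shell around the zero set of the surrogate. This keeps the iterates from crossing the shell as the zero set shrinks. Write $\Delta:=\Delta_S(p,\kappa)>0$.

**Lemma D.1.** There are constants $t,\eta,c_0\in(0,1/4)$ such that the following holds for all sufficiently small $\epsilon$. Suppose that
$$0<\mu\le\epsilon\mu_\epsilon,\qquad\nu\le\epsilon\mu,\qquad\mathsf s(z)\ge\mu,\qquad F^{\langle\mu\rangle}(x)\le2\eta\mu m.$$

(a) With $\mathcal J:=\{i\in\mathcal I\mid t\mu\le|z_i|\le\mu\}$, we have
$$\sum_{\mathcal J}|z_i|-\sum_{\mathcal O}|r_i|\ge\frac{\Delta\sigma m}2.\tag{7}$$

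(b) If also $F^{\langle\mu\rangle}(x)\ge\eta\mu m$, then $\|\nabla F^{\langle\mu\rangle}(x)\|\ge c_0m$.

*Proof.* **Step 1 (scale).** Theorem III.1(d) gives $F(x)\le2n\mu$. By Lemma B.2, $\sigma=O(\mu)$ and $\mu\le C_1(\sigma+\epsilon\mu)$. Hence $s:=\mu/\sigma$ lies in an interval $[s_-,s_+]\subset(0,\infty)$ that depends only on $p,\kappa,q$. Fix $t\in(0,1/4)$ with
$$2ts_++2s_+\log\frac{1+t}{1-t}\le\frac\Delta4.\tag{8}$$
We choose $\eta$ after $t$, and $\epsilon$ last. The constants in $O(\cdot)$ do not depend on $\eta$ or $\epsilon$.

**Step 2 (feasibility).** Assign consecutive cells of length $1/m$ in $(0,1)$ to the indices of $\mathcal R$, in increasing order of $|r_i|$. Let $B$ be the union of the cells of $\mathcal O$. Let $Y$ equal $|z_i|/\sigma$ on the cells of $\mathcal I$ and $|r_i|/\sigma$ on the cells of $\mathcal O$. Then
$$|B|\le p,\qquad\|Y-Q\|_{L^1}\le\epsilon+\nu/\sigma=O(\epsilon).$$
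Put
$$\Lambda(y):=\int_{B^c}\min\{Q/y,1\},\qquad M(y):=\int_{B^c\cap\{Q\le y\}}Q.$$

By Theorem III.1(a), $\sqrt\eta\,\mu\,(N(\sqrt\eta\,\mu)-K)\le2\eta\mu m$. As $N$ is $(n/\mu)$-Lipschitz, we get $N(0)\le K+3\sqrt\eta\,n$. By (E2), the indices in $\mathcal G$ contribute at least $|\mathcal G|-\epsilon m$ to $N(0)$. Therefore
$$\Lambda(s)\le\kappa+O(\sqrt\eta+\epsilon).$$
It follows that $|B^c\cap\{Q\le s\}|\ge1-p-\Lambda(s)\ge\chi$, so $M(s)\ge\chi^3/12$ by (4). For small $\eta$ and $\epsilon$, we conclude that
$$\Lambda((1+t)s)\le\Lambda(s)-\frac t{1+t}\frac{M(s)}s\le\kappa.$$
Thus $(\theta,(1+t)s,B)$ is feasible, and $M((1+t)s)-\int_BQ\ge\Delta$.

**Step 3 (proof of (a)).** Let $\phi$ be the continuous piecewise linear function that vanishes outside $[t,1]$, equals $1$ on $[2t,1-t]$, and is affine on the two remaining intervals. By (4) and (8),
$$\int_{B^c}Q\,\phi(Q/s)-\int_BQ\ge\frac{3\Delta}4.$$
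The map $y\mapsto y\phi(y/s)$ is $(1+1/t)$-Lipschitz, so replacing $Q$ by $Y$ changes the left side by $O(\epsilon)$. Since $\phi\le\mathbf 1_{[t,1]}$, inequality (7) follows.

**Step 4 (size of $\beta^*$).** By (7), $|\mathcal J|\ge\Delta m/(2s_+)$. Suppose that $\beta^*\ge t\mu$. Then $N(t\mu)\ge K$, and every $\beta\in[0,t\mu/2]$ satisfies
$$N(\beta)-K\ge N(t\mu/2)-N(t\mu)\ge t|\mathcal J|/2.$$
This gives $T^\mu(z)\ge t^2\mu|\mathcal J|/4$, which is impossible if $\eta<t^2\Delta/(16s_+)$. Hence $\tau:=\beta^*/\mu<t$.

The Lipschitz bound on $N$ also gives $T^\mu(z)\le n\mu\tau^2/2$. Under the hypothesis of (b), therefore, $\tau\ge\sqrt{2\eta(1-q)}$.

**Step 5 (proof of (b)).** By Theorem III.1(c), $[\nabla T^\mu(z)]_i=\tau\omega_i\operatorname{sign}(z_i)$ with $\omega_i\in[0,1]$. Moreover, $\omega_i=1$ on $\mathcal J$, and $\omega_i=0$ if $|z_i|\ge2\mu$. By (E2), at most $\epsilon m$ indices of $\mathcal G$ have $\omega_i\ne0$. On $\mathcal I$ we have $\operatorname{sign}(z_i)r_i\ge|z_i|-|\zeta_i|$. Combining (5)–(7) with $\nu=O(\epsilon\sigma)$ and $\sigma=O(\epsilon)$, we obtain
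$$\langle\nabla F^{\langle\mu\rangle}(x),h\rangle\ge\tau\sigma m\big(\Delta/2-O(\sqrt\epsilon)\big)\ge\tau\sigma m\Delta/4.$$
Since $\|h\|\le\sigma$, this proves (b). ∎

**Lemma D.2.** There is a constant $c_1>0$ such that the following holds for all sufficiently small $\epsilon$. If $(x_k,\mu_k)$ satisfies the hypotheses of Lemma D.1(b) and $\gamma_{\mathrm{init},k}\ge\delta\mu_k/n$, then
$$F_k(x_{k+1})\le F_k(x_k)-c_1\delta\mu_km.$$

*Proof.* Write $x:=x_k$, $\mu:=\mu_k$ and $v:=\nabla F_k(x)$. Consider $y=x-\gamma v$ with step length $\ell:=\gamma\|v\|\le\mu$. Let $e:=\mathfrak S(y)-\mathfrak S(x)$ and $u:=\nabla T^\mu(z)$. The function ${}^\mu g$ is convex, and each summand of ${}^\mu f$ is 1-Lipschitz with a $\mu^{-1}$-Lipschitz derivative. Hence
$$F_k(y)\le F_k(x)+\langle u,e\rangle+\sum_i\min\Big\{\frac{e_i^2}{2\mu},2|e_i|\Big\}.$$
By (E0) and $\|u\|_\infty\le1$, we have $\langle u,e\rangle\le-\ell\|v\|+2n\ell^2$.

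Next, $e_i=\langle a_i,y-x\rangle\langle a_i,y+x\rangle$ and $\|x+y\|\le5$. Thus $|e_i|\le5\ell w_i$, where the numbers $w_i$ are of the form covered by (E1). With $\alpha:=5\ell/(4\mu)$, the last sum is at most
$$10\ell\sum_i\min\{\alpha w_i^2,w_i\}\le10\ell n(3\alpha+2\epsilon),$$
because $w\mapsto\min\{\alpha w^2,w\}$ is 2-Lipschitz. Altogether, using $\mu\le1$,
$$F_k(y)\le F_k(x)-\ell\|v\|+\ell n(40\ell/\mu+20\epsilon).$$

We have $\|v\|\ge c_0(1-q)n$. So, for small $\epsilon$, there is a constant $\ell_0\in(0,1)$ such that (2) holds whenever $\ell\le\ell_0\mu$. The accepted step therefore has length at least $\min\{\delta c_0(1-q),\rho\ell_0\}\mu$. By (2), the decrease is at least $cc_0m$ times this length. ∎

*Proof of Theorem III.5.* Fix $\epsilon$ small enough for both lemmas. Set
$$\bar\mu:=\epsilon\mu_\epsilon,\qquad c_2:=\min\{\eta,c_1\},\qquad\vartheta:=c_2(1-q).$$
Let $k_0\le\infty$ be the first index with $\epsilon\mu_{k_0}<\nu$. We claim that
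$$F_k(x_k)\le2\eta\mu_km\qquad(k\le k_0).\tag{9}$$

For $k=1$, Theorem III.1(b) gives $F_1(x_1)=0$. Assume (9) for some $k<k_0$. If $F_k(x_k)\ge\eta\mu_km$, then $\mathsf s(\mathfrak S(x_k))>\mu_k$ and Lemma D.2 applies. Otherwise, (2) gives $F_k(x_{k+1})<\eta\mu_km$. In both cases,
$$F_k(x_{k+1})\le(2\eta-c_2\delta)\mu_km.$$
By Theorem III.1(d), the bound $2\eta m+n/2\le n$ and (3),
$$F_{k+1}(x_{k+1})\le2\eta\mu_{k+1}m+n(\mu_k-\mu_{k+1})-c_2\delta\mu_km\le2\eta\mu_{k+1}m.$$
This proves (9).

By (2) and Theorem III.1(d), the sequence $F_k(x_k)+n\mu_k/2$ is non-increasing and bounds $F(x_k)$ from above. Hence $F(x_k)\le n\mu_{\min\{k,k_0\}}$ for all $k$. Since $\mu_{\min\{k,k_0\}}\le\min\{\bar\mu,\ \mu_k+\nu/\epsilon\}$, Lemma B.2(a) gives (a).

If $x_{k+1}\ne x_k$, then $x_k$ does not minimize the nonnegative function $F_k$, so $\mathsf s(\mathfrak S(x_k))>\mu_k$. Lemma B.2(b) and $\sigma\le\|h\|(2+\|h\|)$ now give (b). They also give the last assertion of the theorem. ∎

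## Appendix E. Proofs of Propositions III.3 and IV.2

*Proof of Proposition III.3.* Let $p<1-\kappa$. For a feasible triple, put
$$j:=|B^c\cap\{Q_\theta>s\}|,\qquad M:=\int_{B^c\cap\{Q_\theta\le s\}}Q_\theta.$$
Feasibility reads $j+M/s\le\kappa$. In particular $j\le\kappa$, so $M\ge M_0:=(1-p-\kappa)^3/12$ by (4). Markov's inequality gives $j\le1/s$, and therefore $j(1+M_0)\le\kappa$. Since $M\ge\int_0^{1-p-j}Q_\theta$ and $\int_BQ_\theta\le\int_{1-p}^1Q_\theta$, we obtain
$$\Delta_S(p,\kappa)\ge\Delta_T\Big(p,\frac\kappa{1+M_0}\Big).$$
The right side is continuous in $p$ and positive at $p=p_T(\kappa)$. Hence $p_S(\kappa)>p_T(\kappa)$.

Taking $B=(1-p,1)$ and $s\to\infty$ gives $\Delta_S(p,\kappa)\le\Delta_T(p,0)$, so $p_S(\kappa)\le p_T(0)$. Finally, $\int_{0.8}^1Q_1>0.64$ and $\int_0^1Q_1=1$, so $p_T(0)<0.2$. ∎

*Proof of Proposition IV.2.* Evaluating Gaussian integrals gives
$$\int_0^{0.584}Q_1<0.119<0.121<\int_{0.984}^1Q_1.$$
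For the quantile function $Q$ of $|G_1|$, it gives
$$\int_0^{0.44}Q<0.126<0.135<\int_{0.94}^1Q.$$
These inequalities prove the two upper bounds.

For the lower bounds, let $W$ be the relevant variable, which we may rescale. Suppose that $\mathbb E\min\{W/s_0,1\}>\kappa+p$. Then every feasible $s$ exceeds $s_0$. For any $L>0$, the objective in $\Delta_S$ is therefore at least
$$\mathbb E[W;W\le s_0]-pL-\mathbb E\big(W+W\mathbf 1_{\{W\le s_0\}}-L\big)_+.\tag{10}$$

*Regression.* Take $p=0.14$, $s_0=0.96$ and $L=1.72$. Then $\mathbb E\min\{W/s_0,1\}>0.643$, and (10) exceeds $0.294-0.241-0.041>0$.

*Phase retrieval.* Take $W=EV$ with $V:=|\theta+\cos U|/(1+\theta)\le1$. With $\psi(\theta):=\sqrt{1-\theta^2}+\theta\arcsin\theta$, we have
$$\mathbb EV=\frac{2\psi(\theta)}{\pi(1+\theta)},\qquad\mathbb EV^2=\frac{\theta^2+1/2}{(1+\theta)^2}.$$
Since $\psi''\ge1$, the tangent at $\sin(0.739)$ gives $\psi\ge0.739(1+\theta)$. Also, $(1+\theta)\psi\ge(1+\theta)(1+\theta^2/2)\ge1+2\theta^2$. Thus $\mathbb EV\ge0.47$ and $\mathbb EV^2\le\frac\pi4\mathbb EV$.

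Take $p=0.02$, $s_0=3\pi/16$ and $L=3$. Integrating over $E$ gives
$$\mathbb E\min\{W,s_0\}=\mathbb E[V\phi_1(V)],\qquad\mathbb E[W;W\le s_0]=\mathbb E[V\phi_2(V)],$$
where $\phi_1(v):=1-e^{-s_0/v}$ and $\phi_2(v):=1-(1+s_0/v)e^{-s_0/v}$.

Each $\phi_j$ decreases from $1$ and is first concave and then convex, with its inflection point below $\pi/4$. Its tangent at $\pi/4$ takes a value below $1$ at $v=0$. Hence $\phi_j$ lies above this tangent, and $\mathbb E[V\phi_j(V)]\ge\phi_j(\pi/4)\,\mathbb EV$. This yields
$$\mathbb E\min\{W/s_0,1\}>0.4205,\qquad\mathbb E[W;W\le s_0]\ge0.173\,\mathbb EV.$$
As $2s_0<3$, the last term in (10) equals $\mathbb E[Ve^{-3/V}]\le e^{-3}\mathbb EV^2\le0.04\,\mathbb EV$. So (10) is at least $0.133\cdot0.47-0.06>0$, uniformly in $\theta$. ∎

## Appendix F. Proof of Theorem IV.1

**(a)** Put $r_i:=\langle a_i,h\rangle$ and $\sigma:=\|h\|$, and use $|\langle a_i,u\rangle|$ in (E1). In Appendix C(b), take any unit $v$, rank the indices by $|\langle a_i,v\rangle|$, and remove the squares from $\mathcal D$ and from the adversary's values.

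Appendices B–D use upper bounds on $\mu$ and $\sigma$ for three purposes: to apply (E2), to control the quadratic terms in (6) and Lemma D.2, and to bound $\|x+x^\star\|$ and $\|x+y\|$. Now (E2) is vacuous, and those terms and factors are absent. The proofs therefore apply with no upper bound on $\mu$ or $\sigma$.

**(b)** Let $p<p_S^{\rm lin}(\kappa)$ and $x\ne x^\star$. By Lemma B.2(a), $T(z)>0$, so $\mu:=\mathsf s(z)>0$. Since $F^{\langle\mu\rangle}(x)=0$, inequality (7) holds. It shows that moving $x$ toward $x^\star$ brings $\sum_i\min\{|z_i|,\mu\}$ strictly below $K\mu$. The M-scale then drops below $\mu$, so $x$ is not a local minimizer.

Now let $p>p_S^{\rm lin}(\kappa)$. Enlarging $B$ by a set of measure $\alpha$ preserves the integral constraint and lowers the objective by at least $\alpha^3/12$. Hence $\Delta_S(p,\kappa)<0$. Take a feasible pair $(s,B)$ with negative objective, and increase $s$ slightly so that the integral constraint is strict.

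Fix a unit vector $v_0$, and put $y_i:=\langle a_i,v_0\rangle$ and $\bar x:=x^\star+v_0$. Choose $\mathcal O$ by the ranks of the $|y_i|$, so that $|\mathcal O|\le pm$ and the union of its cells differs from $B$ by measure at most $\epsilon$. Set $b_i:=\langle a_i,\bar x\rangle$ on $\mathcal O$.

By (E1), $\bar s:=\mathsf s(\mathfrak S(\bar x))$ lies in $(0,s]$. Moreover, $\mathcal J:=\{i\in\mathcal I\mid|y_i|<\bar s\}$ satisfies
$$\sum_{\mathcal J}|y_i|\le\lambda\sum_{\mathcal O}|y_i|$$
for a constant $\lambda<1$. Both $|\mathcal O|$ and $\sum_{\mathcal O}|y_i|$ are at least a constant times $m$.

The piecewise linear function $x\mapsto\sum_i\min\{|[\mathfrak S(x)]_i|,\bar s\}$ equals $K\bar s$ at $\bar x$. Almost surely, at most one $|y_i|$ equals $\bar s$. By (E0), the derivative of this function at $\bar x$ along a unit vector $v=\alpha v_0+v_\perp$, with $v_\perp\perp v_0$, is therefore at least
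$$\sum_{\mathcal O}|\langle a_i,v\rangle|+\sum_{\mathcal J}\operatorname{sign}(y_i)\langle a_i,v\rangle-\sqrt{2n}.$$

Condition on $(y_i)$, which determines $\mathcal O$ and $\mathcal J$. By Gaussian concentration and a net argument, w.h.p. both sums are within $\epsilon m$ of their conditional means for all $v$. The first mean, $\mathcal M$, satisfies
$$\mathcal M\ge\max\Big\{|\alpha|\sum_{\mathcal O}|y_i|,\ \sqrt{2/\pi}\,\|v_\perp\|\,|\mathcal O|\Big\},$$
so it is at least a constant times $m$. The second mean is $\alpha\sum_{\mathcal J}|y_i|\ge-\lambda\mathcal M$.

For small $\epsilon$ and large $m$, the derivative is thus positive in every direction. Hence $\mathsf s(\mathfrak S(x))>\bar s$ for all $x\ne\bar x$ near $\bar x$, and $\bar x\ne x^\star$ is a strict local minimizer. ∎
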